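# COMPRESSED UNLABELED DATA IN HIGH DIMENSIONS: EXACT EFFICIENCY BOUNDS FOR SPARSE INDEX MODELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study semi-supervised inference when the unlabeled sample is replaced by an arbitrary summary of $B$ bits, prepared without knowledge of the response. There are $n$ labels and $p$ standardized covariates, and the response is predicted by sparse, asymptotically Gaussian indices. For $B=O(np)$ and $B=o(p^2)$, we find the smallest variance that an asymptotically unbiased estimator of a response moment can guarantee over all such designs. The linear part of the semi-supervised gain is recovered with order $p$ bits. Nothing more is gained while $p\ll B\ll p\min(n,p)$, so that in this range no sketch, embedding or generative model improves on the covariate mean. When $p\gg n$, the nonlinear part appears at order $np$, where a noisy random subsample, together with the covariate mean, is an optimal summary. The bound is approached with any consistent estimate of the indices. For comparable sample sizes, the range without gain persists near every standardized Gaussian design with bounded spectrum. For a response predicted by finitely many independent, identically distributed covariates, only one-dimensional marginals are useful in that range.

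Keywords: Efficiency bound, Model-lean, Summary statistics, Rate–distortion.

## 1. INTRODUCTION

Unlabeled covariates often belong to a registry or a biobank, while the responses are collected later by someone else. The custodian of the covariates may publish means, principal components, embeddings or a generative model. An analyst then combines that publication with a small labeled sample. The custodian does not know which response will be studied, or which covariates will predict it.

Zhang and Bradic (2019) motivate their high-dimensional estimators by the concern that such unsupervised reductions waste information. Their two estimators treat the unlabeled sample very differently. The estimator of the response mean needs only the $p$ covariate means, whereas the estimator of the response variance needs the whole covariance matrix. Later methods with nonlinear predictions use the records themselves. This raises a basic question: how much of the unlabeled sample must be kept, and what is the best inference that a summary of a given size allows?

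We answer it for sparse, asymptotically Gaussian indices of standardized covariates. We optimize jointly over all summaries of $B=O(np)$ bits with $B=o(p^2)$, and over all asymptotically unbiased estimators. The criterion is the worst asymptotic variance over designs and index locations. The answer has three ranges.

- With $B\sim Rp$, a fraction $1-4^{-R}$ of the gain from linear adjustment can be retained.
- With $p\ll B\ll p\min(n,p)$, the linear gain is complete and no nonlinear gain is possible, even if the regression function is known. Linear adjustment is therefore efficient although the linear model is wrong. In a Gaussian linear model, the sample variance cannot be improved at all.
- With $B\sim\rho np$ and $p\gg n$, nonlinear gains appear. Their size solves a convex problem over measures on $[0,1)$. The solution specifies how many records to keep and how precisely to keep them.

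The main difficulty is the lower bound. A summary can mix all records and all covariates, and it can encode the required moments directly. We show that, after a small fraction of the columns is revealed, its information about interactions is bounded as if the other columns had been compressed separately. The spectrum of a single matrix then controls the cost of the summary and its value at every order of interaction.

**1.1. Related Work.** Semi-supervised estimation of means is developed by Zhang, Brown and Cai (2019) and, for $p\gg n$, by Zhang and Bradic (2019). For general predictors and their efficiency, see Angelopoulos et al. (2023) and Lee and Kim (2026). Imbens and Lancaster (1994), Hu et al. (2022) and Zhang and Rothenhäusler (2026) study how to use a prescribed summary. Here the summary is itself optimized.

Estimation under compression has a long history; see Han and Amari (1998), Zhu and Lafferty (2014) and, for the Fisher information of a message, Barnes et al. (2020). Our factor $4^{-R}$ is the Gaussian rate–distortion law with side information (Wyner, 1978). We transmit summaries by the method of Li and Anantharam (2021). Andoni et al. (2016) and Liberty et al. (2016) give order bounds for sketches of quadratic forms and itemset frequencies, and the latter show that sampling is optimal in order. These two works do not involve a labeled sample or efficiency constants.

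The closest exact result is that of Ordentlich and Polyanskiy (2024), on the product of two *separately* compressed Gaussian matrices. The curve that appears in our variance bound, including its threshold of $0.906$ bits per entry, is theirs. Separate compression makes the two factors independent given the messages. Our custodian sees all factors together, so this independence fails, and we must also handle all polynomial degrees at once. Revealing random coordinates to reduce dependence is an idea of Montanari (2008) and Barak et al. (2011).

**1.2. Notation.** We write $\|\cdot\|$ for Euclidean, operator and $L_2$ norms, and $\|\cdot\|_F$ for the Frobenius norm. The quadratic Wasserstein distance is $W_2$. Mutual information $I(\cdot\,;\cdot)$ is in bits, and $(p)_d=p(p-1)\cdots(p-d+1)$. Constants $C$ do not depend on $n$. A *frame* is a $p\times r$ matrix with orthonormal columns, where $r$ is fixed.

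**1.3. Organization.** Section 2 constructs the summary and the estimator. Section 3 states the efficiency bound and its two ingredients. Section 4 treats the variance and other designs. Section 5 evaluates the bounds in an example, and Section 6 discusses their scope. All proofs are in Appendix A.

## 2. EFFICIENT ESTIMATION FROM A SUMMARY

Let $(X_i,Y_i)$, $i\le n$, be independent draws from a law $P$ on $\mathbb R^p\times\mathbb R$. Let $X_{n+1},\dots,X_{n+m}$ be further independent draws of the covariates. The target is $\theta(P)=\mathbb E\varphi(Y)$ for a known function $\varphi$. This covers the mean, higher moments and values of the distribution function.

A *procedure* has two parts. The custodian computes $S\in\{0,1\}^B$ from the unlabeled sample and a public random seed $\omega$. The analyst computes an estimate $T$ from $S$, $\omega$ and the labeled sample. Throughout, $n,p\to\infty$ and

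$$\frac mn\to t\in(0,\infty],\qquad \frac Bp\to R\in[0,\infty],\qquad \frac B{np}\to\rho\in[0,\infty),\qquad B=o(p^2).\tag{1}$$

The last requirement follows from the others when $p\gg n$. Put $\kappa=1/(1+t)$ and $\gamma=1+1/t$.

**2.1. The summary.** Choose $\eta>0$ and a finitely supported measure $\Pi=\sum_j\pi_j\delta_{q_j}$ on $(0,1)$ of total mass less than $t$. The choice $\Pi=0$ is allowed. Take disjoint groups $M_j$ of $\lfloor\pi_jn\rfloor$ unlabeled records. With independent $G_i\sim\mathcal N(0,I_p)$, define

$$\tilde\mu=\frac1m\sum_{i>n}X_i+\sqrt{\eta/n}\,G_0,\qquad Z_i=\sqrt{q_j}\,X_i+\sqrt{1-q_j}\,G_i\quad(i\in M_j).\tag{2}$$

These vectors are continuous, but Lemma 1 conveys them with finitely many bits and a vanishing probability of error. The vector $\tilde\mu$ costs $\frac12\log_2(1+\gamma/\eta)$ bits per coordinate. A record of quality $q$ costs

$$c(q)=\tfrac12\log_2\frac1{1-q}$$

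bits per coordinate.

**2.2. The estimator.** The analyst predicts the response from indices $U=\beta^\top X$, where $\beta$ is a frame. Split the labeled sample into a fixed number of folds $I_k$ of nearly equal size. Let $\hat\beta^{(-k)}$ be a frame estimated from the labeled data outside $I_k$, and put $\hat U_i=\hat\beta^{(-k)\top}X_i$ for $i\in I_k$.

Let $\Psi$ be a finite-dimensional space of bounded Lipschitz functions on $\mathbb R^r$ containing no nonzero constant. For $G\sim\mathcal N(0,I_r)$, write $\mathsf T_q\psi(u)=\mathbb E\psi(\sqrt q\,u+\sqrt{1-q}\,G)$. Given $e\in\mathbb R^r$ and $\psi_j\in\Psi$, set

$$F(u)=e^\top u+\sum_j\mathsf T_{q_j}\psi_j(u),\qquad \hat F^{(k)}=e^\top\hat\beta^{(-k)\top}\tilde\mu+\sum_j\frac1{|M_j|}\sum_{i\in M_j}\psi_j(\hat\beta^{(-k)\top}Z_i).$$

Whatever the covariate law, $\hat F^{(k)}$ is conditionally unbiased for the mean of $F(\hat\beta^{(-k)\top}X)$. We therefore define

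$$\hat\theta(e,\psi)=\frac1n\sum_k\sum_{i\in I_k}\big\{\varphi(Y_i)-F(\hat U_i)+\hat F^{(k)}\big\}.\tag{3}$$

**2.3. Asymptotic inference.** Let $U^{(j)}=\sqrt{q_j}\,U+\sqrt{1-q_j}\,G$. The asymptotic variance of (3) is

$$\begin{aligned}v(e,\psi)={}&\operatorname{Var}\{\varphi(Y)-F(U)\}+\eta\|e\|^2+t^{-1}\operatorname{Var}(e^\top U)\\&+\sum_j\Big[\pi_j^{-1}\operatorname{Var}\psi_j(U^{(j)})+2t^{-1}\operatorname{Cov}\{e^\top U,\psi_j(U^{(j)})\}\Big].\end{aligned}\tag{4}$$

Evaluate this quadratic function at the empirical law of $(\hat U_i,Y_i)$. Let $\hat v$ be its minimum, and let $\hat\theta$ be (3) at the minimizer. The confidence interval is $\hat\theta\pm z_{1-\alpha/2}\sqrt{\hat v/n}$.

## 3. ASYMPTOTIC THEORY

Fix a reference law $P_*$ for $(U,Y)$ under which $U$, $Y$ and $\varphi(Y)$ have moments of some order greater than two. Let $\mathcal B_n$ be a set of candidate frames. A sequence $(P_n,\beta_n)$ with $\beta_n\in\mathcal B_n$ is *admissible* if it satisfies the next two conditions.

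**Condition 1.** $\mathbb E\|X\|^2\le(1+o(1))p$, $\ \mathbb E\|X\|^4=O(p^2)$, and $\|\operatorname{Cov}X\|_F=o(p)$.

**Condition 2.** The law of $(\beta_n^\top X,Y,\varphi(Y))$ converges in $W_2$ to that of $(U,Y,\varphi(Y))$ under $P_*$.

A procedure *achieves* $v$ if, along every admissible sequence, $\sqrt n\{T-\theta(P_n)\}$ is tight and each of its limit laws has mean zero and variance at most $v$. The *efficiency bound* is the infimum of the achievable values. In this definition the analyst is told $\beta_n$, but the custodian is not. Theorem 2 shows that a consistent estimate of $\beta_n$ does equally well.

**Condition 3.** Under $P_*$, $U\sim\mathcal N(0,I_r)$. The set $\mathcal B_n$ consists of the frames with at most $s$ nonzero rows, where $s\le p$ and $s\to\infty$ at any rate.

Under Condition 3, expand the regression function by Hermite degree:

$$f(U)=\mathbb E_*\{\varphi(Y)\mid U\}=\theta_*+\sum_{d\ge1}f_d(U),\qquad b_d^2=\|f_d\|^2,\qquad\sigma_0^2=\|\varphi(Y)-f(U)\|^2.$$

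Let $\mathcal D(t,\rho)$ be the set of finite measures $\Pi$ on $[0,1)$ with mass at most $t$ and $\int c\,d\Pi\le\rho$. Write $k_d(\Pi)=\int q^d\,\Pi(dq)$.

**Theorem 1.** *Under (1) and Condition 3, the efficiency bound is*

$$V=\sigma_0^2+\big\{\kappa+(1-\kappa)4^{-R}\big\}b_1^2+\inf_{\Pi\in\mathcal D(t,\rho)}\ \sum_{d\ge2}\frac{b_d^2}{1+k_d(\Pi)}.\tag{5}$$

*It is unchanged if the custodian also sees the covariates of the labeled sample.*

Thus a record of quality $q$ counts as $q^d$ records for the component of degree $d$, and no other encoding does better. As $R,\rho\to\infty$, the bound decreases to the uncompressed value $\sigma_0^2+\kappa\operatorname{Var}f(U)$.

When $p\ll B\ll p\min(n,p)$, we have $R=\infty$ and $\rho=0$, so

$$V=\operatorname{Var}_*\varphi(Y)-(1-\kappa)b_1^2.\tag{6}$$

For the mean, suppose that the linear projection of $Y$ on $X$ is a function of $U$. Then (6) is the variance $\sigma_\varepsilon^2+\tau b^2$ of Zhang and Bradic (2019), with $\tau=1/t$ replaced by $\kappa$. That replacement comes from pooling the two covariate means, and it disappears when $m\gg n$.

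**3.1. Asymptotic normality.** Validity of our estimator needs neither Gaussian indices nor a correct regression model.

**Condition 4.** For each fold, $\|\hat\beta^{(-k)}-\beta_n\|_F^2+\mathbb E_X\|(\hat\beta^{(-k)}-\beta_n)^\top X\|^2=o_P(1)$.

No rate is required. In a linear model with standard Gaussian design, Gaussian errors and a fixed nonzero signal strength, the normalized Lasso qualifies when $s\log p=o(n)$.

**Theorem 2.** *Assume (1) and Conditions 1, 2 and 4. Suppose that $\frac12\log_2(1+\gamma/\eta)<R$, and that either $\Pi=0$ or $\int c\,d\Pi<\rho$. Then the procedure of Section 2 can be implemented with $B$ bits, and*

$$\sqrt n\{\hat\theta-\theta(P_n)\}\xrightarrow{d}\mathcal N(0,v),\qquad\hat v=v+o_P(1).$$

*Here $v\le\operatorname{Var}_*\varphi(Y)$ is the minimum of (4) under $P_*$. If $U$ is standard Gaussian under $P_*$, the infimum of $v$ over the permitted $(\eta,\Pi,\Psi)$ is $V$.*

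**3.2. The information in a summary.** Let $\mathbb X$ be an $m\times p$ matrix of independent entries with law $\nu$. Let $S$ be any random element with $I(S;\mathbb X)\le B$. For centered $\psi_1,\dots,\psi_d\in L_2(\nu)$, define

$$\mathcal I_n(\psi_1,\dots,\psi_d)=\frac1{n\,(p)_d}\sum_{l_1,\dots,l_d\text{ distinct}}\mathbb E\bigg(\mathbb E\Big[\sum_{i=1}^m\prod_{k=1}^d\psi_k(X_{il_k})\ \Big|\ S\Big]\bigg)^2.$$

This is the Fisher information in $S$ about a randomly located interaction of order $d$, divided by $n$. We write $\mathcal I_{n,d}$ when every $\psi_k$ is the identity.

**Theorem 3.** *Assume (1) with $t<\infty$.*

*(a) If $\rho=0$, then $\mathcal I_n(\psi_1,\dots,\psi_d)\to0$ for every $\nu$ and every $d\ge2$.*

*(b) If $\nu=\mathcal N(0,1)$, there are a subsequence and one measure $\Pi\in\mathcal D(t,\rho)$ such that, along the subsequence, $\limsup\mathcal I_{n,d}\le k_d(\Pi)$ for all $d\ge2$.*

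## 4. THE VARIANCE AND OTHER DESIGNS

**4.1. The variance.** Let $q_*\approx0.715$ be the positive root of $2\log\{1/(1-q)\}=q/(1-q)$. Then $c(q_*)\approx0.906$.

**Corollary 1.** *Assume (1) and Condition 3 with $r=1$. Under $P_*$, let $Y=y_0+bU+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $U$. Take $\varphi(y)=(y-y_0)^2$ in Condition 2. The efficiency bound for the target $\operatorname{Var}Y$ is*

$$2\sigma^4+4\sigma^2b^2+\frac{2b^4}{1+k},\qquad k=\begin{cases}\rho\,q_*^2/c(q_*)\approx0.565\,\rho,&\rho\le t\,c(q_*),\\ t\,(1-4^{-\rho/t})^2,&\rho>t\,c(q_*).\end{cases}$$

At $\rho=0$, this is the asymptotic variance of the sample variance. For $p\gg n$, any first-order improvement requires a number of bits comparable to the number of entries in the labeled design matrix.

**4.2. Correlated designs.** The bound (6) is not a consequence of independence, or of the size of the admissible class.

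**Theorem 4.** *Assume (1) and Condition 3, with $t<\infty$, $R=\infty$ and $\rho=0$. Fix positive definite correlation matrices $\Sigma_n$ with $\|\Sigma_n\|\le C$. Restrict the admissible sequences to those whose covariate law has density $1+O(n^{-1/2})$, uniformly, with respect to $\mathcal N(0,\Sigma_n)$. The efficiency bound is still (6).*

**4.3. Non-Gaussian covariates.** The next result concerns a response predicted by finitely many covariates, which may be discrete.

**Theorem 5.** *Assume (1) with $R=\infty$ and $\rho=0$. Let $\mathcal B_n$ consist of the frames that select $r$ distinct coordinates. Under $P_*$, let $U_1,\dots,U_r$ be independent with a common standardized law $\nu$ having four moments. The efficiency bound is*

$$\operatorname{Var}_*\varphi(Y)-(1-\kappa)\sum_{k=1}^r\operatorname{Var}_*\mathbb E_*\{\varphi(Y)\mid U_k\}.$$

*It is approached by summaries of the one-dimensional marginals.*

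## 5. NUMERICAL ILLUSTRATION

Table 1 evaluates the formulas for the model of Corollary 1, with $b=\sigma=1$, $m=10n$ and $p\gg n$. These are limiting values, not simulation results.

TABLE 1. Efficiency bounds as the summary grows.

| Bits | Mean | Variance |
|---|---|---|
| $0$ | 2.000 | 8.000 |
| $p$ | 1.318 | 8.000 |
| $2p$ | 1.148 | 8.000 |
| $p\ll B\ll np$ | 1.091 | 8.000 |
| $np$ | 1.091 | 7.278 |
| $5np$ | 1.091 | 6.523 |
| $20np$ | 1.091 | 6.204 |
| Uncompressed | 1.091 | 6.182 |

## 6. DISCUSSION

In the setting of Theorem 1, two simple objects exhaust the value of any summary: the covariate mean and a noisy subsample. Neither depends on the location of the indices. The best noise levels depend on the target through the numbers $b_d^2$.

The lower bounds concern asymptotically unbiased estimators and a single message sent without feedback from the analyst. They are worst-case bounds over the stated classes, and a design with known low-dimensional structure may be easier to compress. When $m/n\to\infty$, our least favorable laws are finite populations, whose covariance can be singular. The code in Lemma 1 is not computationally efficient. We do not treat budgets of order $p^2$ or more, which matter when $p=O(n)$.

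## APPENDIX A. PROOFS OF THE MAIN RESULTS

Two lemmas are used repeatedly. The first is a form of the Poisson matching lemma of Li and Anantharam (2021).

**Lemma 1.** *Suppose that the custodian's data determine a positive density $w$ on $\mathbb R^D$, and the analyst's data determine a positive density $w'$. There is a $B$-bit scheme in which the custodian generates $Z$ with conditional density $w$ given all the data. The analyst recovers $Z$ except with probability at most $\mathbb E\min\{1,2^{-B}w(Z)/w'(Z)\}$.*

*Proof of Lemma 1.* Condition on the data. The seed is a unit-rate Poisson process of points $(z,\tau)$ in $\mathbb R^D\times(0,\infty)$, with independent uniform marks in $\{0,1\}^B$. The custodian selects the point minimizing $\tau/w(z)$ and sends its mark. The analyst minimizes $\tau/w'(z)$ among the points with that mark.

The selected location $Z$ has density $w$, and the minimum $E$ is an independent standard exponential variable. Given $(Z,E)$, the other points form a Poisson process on $\{\tau>Ew(z)\}$. The expected number of them that carry the transmitted mark and that the analyst prefers is at most $2^{-B}Ew(Z)/w'(Z)$. Averaging over $E$ proves the claim. ∎

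Let $\mathcal L_v$ be the set of laws on $\mathbb R$ with mean zero and variance at most $v$.

**Lemma 2.** *Suppose that a procedure achieves $v$. Let $(P_n,\beta_n)$ be random and satisfy Conditions 1 and 2 in probability. If the data are drawn from $P_n$, then $\sqrt n\{T-\theta(P_n)\}$ is tight and its limit laws belong to $\mathcal L_v$.*

*Proof of Lemma 2.* The set $\mathcal L_v$ is convex and weakly compact. Let $d_n(P,\beta)$ be the bounded Lipschitz distance from $\mathcal L_v$ to the law of the scaled error under $(P,\beta)$.

Fix the constants and the null sequences implicit in Conditions 1 and 2. Then $d_n\to0$ uniformly over the pairs obeying them, since otherwise we could select an admissible sequence contradicting the definition. Hence $\mathbb E\,d_n(P_n,\beta_n)\to0$. Distance to $\mathcal L_v$ is a convex function of the law, so the distance of the mixture also tends to zero. ∎

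The same proof applies when further asymptotic restrictions are added to the admissible class.

***Proof of Theorem 2.***

*Step 1: transmission.* In Lemma 1, let $w$ be the conditional density of (2). Under $w'$, let the $Z_i$ be independent standard Gaussian vectors. Independently, let $\tilde\mu\sim\mathcal N(\bar X,(\gamma+\eta)I_p/n)$, where $\bar X$ is the labeled covariate mean. The contribution of $\tilde\mu$ to $\log(w/w')$ is

$$\frac p2\log\Big(1+\frac\gamma\eta\Big)+\frac{n\|\tilde\mu-\bar X\|^2}{2(\gamma+\eta)}-\frac{\|G_0\|^2}2.\tag{7}$$

For independent centered vectors $\xi_i$,

$$\operatorname{Var}\Big\|\sum_i\xi_i\Big\|^2\le\sum_i\operatorname{Var}\|\xi_i\|^2+2\Big\|\sum_i\operatorname{Cov}\xi_i\Big\|_F^2.$$

By Condition 1, $n\|\tilde\mu-\bar X\|^2$ therefore has variance $o(p^2)$, and its mean is at most $(\gamma+\eta+o(1))p$. So (7) is at most its first term plus $o_P(p)$.

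A record in $M_j$ contributes $p\,c(q_j)\log2+\frac12(\|Z_i\|^2-\|G_i\|^2)$. The last term has mean at most $o(p)$ and variance $O(p^2)$. All records together contribute at most $np\{\int c\,d\Pi+o_P(1)\}$ bits. Thus $B-\log_2(w/w')\to\infty$ in probability. We may henceforth work with the exact variables (2), which are independent of the labeled sample.

*Step 2: the limit law.* Fix $(e,\psi)$ and replace $\hat\beta^{(-k)}$ by $\beta_n$ in the contribution of fold $k$ to (3). Given the other folds, the change has mean zero, because both matrices are frames. By the Lipschitz property, its conditional variance is at most $C/n$ times the quantity in Condition 4. The change is therefore $o_P(n^{-1/2})$.

After these replacements, $\hat\theta(e,\psi)-\theta(P_n)$ is a sum of independent centered variables. Condition 2 gives the Lindeberg condition and the limiting variance (4).

The quadratic part of (4) is a limit of variances. By conditioning on the covariates, it is at least

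$$\eta\|e\|^2+\sum_j\pi_j^{-1}\mathbb E\operatorname{Var}\{\psi_j(U^{(j)})\mid U\},$$

so it is positive definite. The coefficients of (4) are $W_2$-continuous in the law of $(U,\varphi(Y))$. The empirical law of $(\hat U_i,\varphi(Y_i))$ converges in $W_2$, in probability. Hence the estimated minimum and minimizer are consistent. Since (3) is affine in $(e,\psi)$, Slutsky's lemma gives the limit law. The choice $(e,\psi)=0$ shows that $v\le\operatorname{Var}_*\varphi(Y)$.

*Step 3: Gaussian indices.* The operator $\mathsf T_q$ multiplies Hermite degree $d$ by $q^{d/2}$. Write $f_1(u)=\alpha^\top u$ and $k_d=k_d(\Pi)$, and consider

$$e=\frac\alpha{\gamma+\eta},\qquad\psi_j=\sum_{d\ge2}\frac{\pi_jq_j^{d/2}}{1+k_d}f_d.$$

By orthogonality, (4) equals

$$\sigma_0^2+\Big(1-\frac1{\gamma+\eta}\Big)b_1^2+\sum_{d\ge2}\Big\{\frac1{(1+k_d)^2}+\frac{k_d}{(1+k_d)^2}\Big\}b_d^2.$$

The function (4) is $L_2$-continuous in the $\psi_j$ and ignores added constants. Suitable spaces $\Psi$ therefore approach this value. As $\eta$ decreases to $\gamma/(4^R-1)$, the coefficient of $b_1^2$ tends to that in (5).

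If $\rho=0$, take $\Pi=0$. Otherwise, approximate any member of $\mathcal D(t,\rho)$ by rounding $q$ down to a finite grid, discarding the mass at zero, and multiplying by a constant slightly below one. Dominated convergence shows that $V$ is approached. No smaller value is possible, by the lower bound of Theorem 1, whose proof does not use the present theorem. ∎

***Proof of Theorem 3.*** Conditional expectation is a contraction and $m=O(n)$. By $L_2$ approximation, it suffices to prove (a) for bounded functions. Part (a) implies (b) when $\rho=0$, so in (b) we assume $\rho>0$. Then (1) gives $m/p\to0$. In both cases the functions involved are sub-Gaussian under $\nu$. Denote the columns of $\mathbb X$ by $x_l$, and apply functions to them entrywise.

*Step 1: revealing columns.* For any $J\subset\{1,\dots,p\}$, independence of the columns gives

$$\sum_{l\notin J}I(x_l;S,x_J)\le I(x_{J^c};S\mid x_J)\le B.\tag{8}$$

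Let $\pi$ be an independent uniform permutation, and let $\mathcal F_j=\sigma(S,\pi,x_{\pi(1)},\dots,x_{\pi(j)})$. Define

$$a_j(\psi)=\mathbb E\big\|\mathbb E\{\psi(x_{\pi(i)})\mid\mathcal F_j\}\big\|^2,\qquad i>j.$$

This does not depend on $i$, and it is nondecreasing in $j$.

Suppose that $\psi$ has sub-Gaussian variance parameter $\varsigma^2$. For any law $Q$ of a column, the variational formula for relative entropy gives $z^\top\mathbb E_Q\psi(x)\le\mathrm{KL}(Q\|\nu^m)+\varsigma^2\|z\|^2/2$ for all $z$. Hence $\|\mathbb E_Q\psi(x)\|^2\le2\varsigma^2\mathrm{KL}(Q\|\nu^m)$. Together with (8), this yields

$$a_j(\psi)\le CB/(p-j).\tag{9}$$

Since $B=o(p^2)$, there are integers $L_n\ge1$ and $D_n\to\infty$ with $L_nD_n=o(p)$ and $B/(pL_n)\to0$. Apply the pigeonhole principle to $L_n$ consecutive blocks of length $D_n$. We find a deterministic $j=o(p)$ such that

$$a_{j+D_n}(\psi)-a_j(\psi)\to0\tag{10}$$

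for each of the finitely many functions involved. Put $J=\{\pi(1),\dots,\pi(j)\}$ and $p'=p-j$.

*Step 2: factorization.* Fix $d\ge2$. Let $y_k=\psi_k(x_{\pi(j+k)})$ and $\hat y_k=\mathbb E(y_k\mid\mathcal F_j)$, and define

$$A_n=n^{-1/2}\,\mathbb E\Big(\sum_i\prod_{k\le d}y_{ki}\ \Big|\ \mathcal F_j\Big),\qquad A_n'=n^{-1/2}\sum_i\prod_{k\le d}\hat y_{ki}.$$

Jensen's inequality gives $\mathcal I_n\le\mathbb EA_n^2$ and $\mathbb EA_n^4\le C$.

Let $z_k$ be the entrywise product of $y_1,\dots,y_{k-1},\hat y_{k+1},\dots,\hat y_d$. It is $\mathcal F_{j+k-1}$-measurable, and $\mathbb E\|z_k\|^2\le Cm$ by the Hölder and Jensen inequalities. Telescoping the product gives

$$A_n-A_n'=n^{-1/2}\sum_{k\le d}\mathbb E(z_k^\top\Delta_k\mid\mathcal F_j),\qquad\Delta_k=\mathbb E(y_k\mid\mathcal F_{j+k-1})-\hat y_k.$$

By (10), $\mathbb E\|\Delta_k\|^2=a_{j+k-1}(\psi_k)-a_j(\psi_k)\to0$. Hence $\mathbb E|A_n-A_n'|\to0$. The function $x\mapsto\min(x^2,M^2)$ is $2M$-Lipschitz, so

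$$\mathbb EA_n^2\le\mathbb EA_n'^2+2M\,\mathbb E|A_n-A_n'|+C/M^2.$$

It follows that $\mathcal I_n\le\mathbb EA_n'^2+o(1)$.

For $l\notin J$, let $\hat y_l^\psi=\mathbb E\{\psi(x_l)\mid\mathcal F_j\}$. This vector depends only on $l$ and $(S,J,x_J)$. Define the $m\times m$ matrix

$$Q^\psi=\frac1{p'}\sum_{l\notin J}\hat y_l^\psi\hat y_l^{\psi\top}.$$

Given $(S,J,x_J)$, the tuple $(\pi(j+1),\dots,\pi(j+d))$ is uniform over distinct indices outside $J$. Adding the nonnegative squares that correspond to tuples with repetitions gives

$$\mathcal I_n\le\frac{p'^d}{n\,(p')_d}\,\mathbb E\sum_{i,i'}\prod_{k\le d}Q^{\psi_k}_{ii'}+o(1).\tag{11}$$

*Step 3: proof of (a).* The entries of $Q^\psi$ are bounded, so the sum in (11) is at most $C\|Q^{\psi_1}\|_F\|Q^{\psi_2}\|_F$. Put $\Lambda=\|\psi(\mathbb X)\|^2/p'$. Jensen's inequality gives $\|Q^\psi\|\le\mathbb E(\Lambda\mid\mathcal F_j)$, and hence $\mathbb E\|Q^\psi\|_F^2\le\mathbb E(\Lambda\operatorname{tr}Q^\psi)$.

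For independent bounded centered entries, $\|\psi(\mathbb X)\|\le C(\sqrt m+\sqrt p)$ except with probability $2e^{-m}$ (Vershynin, 2018, Theorem 4.4.5). Both $\Lambda$ and $\operatorname{tr}Q^\psi$ are always at most $Cm$. Since $\mathbb E\operatorname{tr}Q^\psi=a_j(\psi)$, inequality (9) gives

$$n^{-1}\mathbb E\|Q^\psi\|_F^2\le C\Big(\frac B{np}+\frac B{p^2}\Big)+o(1)\to0.$$

*Step 4: proof of (b).* Write $Q$ for the matrix associated with the identity function. For $d\ge2$,

$$\sum_{i'}|Q_{ii'}|^d\le\{(Q^2)_{ii}\}^{d/2}\le(Q^d)_{ii}.$$

The second inequality is Jensen's inequality in the spectral decomposition of $Q$. Thus the sum in (11) is at most $\operatorname{tr}Q^d$.

Let $\lambda=\mathbb E\{\max(1,\|\mathbb X\|^2/p')\mid\mathcal F_j\}$. We have $\mathbb P(\|\mathbb X\|>\sqrt p+\sqrt m+x)\le2e^{-x^2/C}$ (Vershynin, 2018, Corollary 7.3.3). Hence $\lambda\to1$ in every $L_k$, $k<\infty$.

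Let $C_l=\operatorname{Cov}(x_l\mid\mathcal F_j)$, and let $\bar C$ be the average of these matrices over $l\notin J$. Then

$$\bar C+Q=\mathbb E\Big(\frac1{p'}\sum_{l\notin J}x_lx_l^\top\ \Big|\ \mathcal F_j\Big)\preceq\lambda I_m.$$

Write the eigenvalues of $Q$ as $\lambda q_1,\dots,\lambda q_m$, with $q_i\in[0,1]$. The Gaussian law maximizes entropy for a given covariance. So, for each fixed $J$, we have $I(x_l;S,x_J)\ge-\frac12\mathbb E\log_2\det C_l$. By (8) and concavity of the log determinant,

$$\frac B{p'}\ge-\frac12\mathbb E\log_2\det\bar C\ge\mathbb E\sum_ic(q_i)-\frac m2\mathbb E\log_2\lambda.$$

The measure $\Pi_n=n^{-1}\mathbb E\sum_i\delta_{q_i}$ therefore has mass $m/n$ and satisfies $\int c\,d\Pi_n\le\rho+o(1)$. Moreover,

$$n^{-1}\mathbb E\operatorname{tr}Q^d\le k_d(\Pi_n)+(m/n)\,\mathbb E(\lambda^d-1).$$

Take a weak subsequential limit $\Pi$ on $[0,1]$. By lower semicontinuity, $\int c\,d\Pi\le\rho$. In particular, $\Pi$ has no atom at one. The index $j$ was chosen independently of $d$, so (11) proves the claim for all $d$. ∎

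We next pass from columns to indices. Let $\beta^\circ$ be a frame whose columns have disjoint supports of size $\lfloor s/r\rfloor$ and equal nonzero entries. Put $\beta=O\beta^\circ$, where $O$ is an independent uniform signed permutation matrix.

**Lemma 3.** *In the setting of Theorem 3(b), let $X_i$ be the rows of $\mathbb X$. For every centered $g\in L_2(\mathcal N(0,I_r))$, along the subsequence of that theorem,*

$$\limsup\frac1n\mathbb E\Big(\mathbb E\Big[\sum_ig(\beta^\top X_i)\ \Big|\ S,O\Big]\Big)^2\le\mathcal K(g):=t\|g_1\|^2+\sum_{d\ge2}k_d(\Pi)\|g_d\|^2.$$

*Proof of Lemma 3.* Change the summand by a centered function of $L_2$ norm $\epsilon$. The square root of the left side then changes by at most $\epsilon\sqrt t$. So we may take $g$ to be a polynomial.

Each $g_d$ is a finite combination of Hermite polynomials $H_d(e^\top u)$ with $\|e\|=1$. For $w=\beta^\circ e$,

$$H_d(w^\top x)=\sum_{|\alpha|=d}\binom d\alpha w^\alpha\prod_lH_{\alpha_l}(x_l).$$

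The terms with some $\alpha_l\ge2$ have total squared norm at most $d!\binom d2\|w\|_\infty^2$, which tends to zero. We may therefore replace $g(\beta^{\circ\top}x)$ by its multilinear part $\sum_Ac_A\prod_{l\in A}x_l$, where $\sum_{|A|=d}c_A^2\le\|g_d\|^2$.

Averaging over the signs in $O$ removes all cross terms between different sets $A$. Averaging over the permutation leaves $\sum_Ac_A^2\,\mathcal I_{n,|A|}$. Now apply Theorem 3(b) and the bound $\mathcal I_{n,1}\le m/n$. ∎

***Proof of Theorem 1.*** The upper bound follows from the construction in the proof of Theorem 2, or from the sample mean when $R=0$. For the lower bound, let a procedure achieve $v$, and allow its custodian to see all covariates. In Steps 1–4 we assume $t<\infty$.

*Step 1: a family of laws.* Draw $\beta=O\beta^\circ$ as above. If $R=\infty$, set $\mu=0$. Otherwise, independently draw $\mu\sim\mathcal N(0,I_p/(an))$, for a fixed $a>0$. Under $P_n^0$, let $X\sim\mathcal N(\mu,I_p)$ and $U=\beta^\top X$, and draw $Y$ from $P_*(\cdot\mid U)$. With $\delta=\beta^\top\mu=O_P(n^{-1/2})$, the law of $(U,Y)$ has density $\exp(\delta^\top U-\|\delta\|^2/2)$ with respect to $P_*$.

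Fix a bounded function $\ell(U,Y)$ with $\mathbb E_*\ell=0$, and put $g=\mathbb E_*(\ell\mid U)$. Let $\ell_n$ and $g_n$ be their centered versions under $P_n^0$. For $u\in\mathbb R$ and large $n$, define

$$dP_n^u=(1+u\ell_n/\sqrt n)\,dP_n^0.$$

The corresponding covariate density is $1+ug_n/\sqrt n$. These laws satisfy Conditions 1 and 2 in probability, and

$$\sqrt n\{\theta(P_n^u)-\theta(P_n^0)\}=u\langle\varphi,\ell\rangle+o_P(1).$$

Inner products are in $L_2(P_*)$. Expectations below are under $u=0$ and include the randomness of $(\mu,O)$.

*Step 2: an information identity.* Let $S'=(S,\omega,\mu,X_1,\dots,X_n)$, and put

$$\mathcal E_n=\sqrt n\{T-\theta(P_n^0)\},\quad\zeta_n=\frac1{\sqrt n}\sum_{i\le n}\ell_n(U_i,Y_i),\quad\xi_n=\frac1{\sqrt n}\sum_{i>n}g_n(U_i),$$

and $\bar\xi_n=\mathbb E(\xi_n\mid S',O,Y_1,\dots,Y_n)$. The labels can be dropped from this conditioning, since they are generated from $O$ and the labeled covariates.

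The matrix $\mathbb X$ with rows $X_i-\mu$, $i>n$, is standard Gaussian. It satisfies $I(S';\mathbb X)\le B$, and $O$ is independent of $(S',\mathbb X)$. By continuity of translations in $L_2$ for bounded functions, $\xi_n$ differs from $n^{-1/2}\sum_{i>n}g(U_i-\delta)$ by $o(1)$ in $L_2$. Lemma 3 gives $\limsup\mathbb E\bar\xi_n^2\le\mathcal K(g)$, for a subsequence and a measure $\Pi$ that do not depend on $\ell$. Also $\mathbb E\zeta_n\bar\xi_n=\mathbb E\zeta_n\xi_n=0$.

Pass to a joint weak limit $(\mathcal E,\zeta,\xi,\bar\xi)$. The central limit theorem, Fatou's lemma and Lemma 2 give

$$\mathbb E\mathcal E^2\le v,\quad\mathbb E\zeta^2=\|\ell\|^2,\quad\mathbb E\bar\xi^2\le\mathcal K(g),\quad\mathbb E(\zeta+\bar\xi)^2\le\|\ell\|^2+\mathcal K(g).\tag{12}$$

The log likelihood ratio of $u$ against $0$ is $u(\zeta_n+\xi_n)-u^2\Gamma/2+o_P(1)$, where $\Gamma=\|\ell\|^2+t\|g\|^2$ and $\zeta+\xi\sim\mathcal N(0,\Gamma)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $\mathcal E_n$ under $u$ is obtained by tilting with the limiting likelihood ratio. By Lemma 2, its mean is $u\langle\varphi,\ell\rangle$. Therefore

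$$\mathbb E\big[\mathcal E\exp\{u(\zeta+\xi)-u^2\Gamma/2\}\big]=u\langle\varphi,\ell\rangle.$$

Differentiating at zero gives $\mathbb E\{\mathcal E(\zeta+\xi)\}=\langle\varphi,\ell\rangle$.

For bounded continuous $\phi$, we have $\mathbb E\{\phi(\mathcal E_n)(\xi_n-\bar\xi_n)\}=0$. This passes to the limit by uniform integrability, and then extends to $\phi(x)=x$ by truncation. Hence

$$\mathbb E\{\mathcal E(\zeta+\bar\xi)\}=\langle\varphi,\ell\rangle.\tag{13}$$

*Step 3: the case $R=\infty$.* By (12), (13) and the Cauchy–Schwarz inequality,

$$\langle\varphi,\ell\rangle^2\le v\,\{\|\ell\|^2+\mathcal K(g)\}.$$

By continuity, this holds for all centered $\ell\in L_2(P_*)$. Set $k_1=t$ and $k_d=k_d(\Pi)$ for $d\ge2$, and take

$$\ell=\varphi(Y)-f(U)+\sum_{d\ge1}\frac{f_d(U)}{1+k_d}.$$

Both $\langle\varphi,\ell\rangle$ and $\|\ell\|^2+\mathcal K(g)$ equal $\sigma_0^2+\sum_{d\ge1}b_d^2/(1+k_d)$. Thus $v\ge V$.

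*Step 4: the case $R<\infty$.* Here $\rho=0$, so $\mathcal K(g)=t\|g_1\|^2$. Put

$$h=\mathbb E_*\{U(\varphi(Y)-\ell)\},\qquad N_n=\sqrt n\,h^\top\delta,\qquad\hat N_n=\sqrt n(T-\theta_*)-\frac1{\sqrt n}\sum_{i\le n}\ell(U_i,Y_i).$$

The analyst can compute $\hat N_n$, and $N_n\sim\mathcal N(0,\|h\|^2/a)$. Expanding the density in Step 1 shows that the mean of $\varphi(Y)-\ell$ under $P_n^0$ is $\theta_*+h^\top\delta+O_P(1/n)$. Consequently, $\hat N_n-N_n=\mathcal E_n-\zeta_n+o_P(1)$.

We bound the error of any estimator of $N_n$. Let $\mathcal H=\sigma(S,\omega,X_1,\dots,X_n)$, and let $\mu^*$ be the posterior mean of $\mu$ given all covariates. The vector $\mu-\mu^*$ is independent of the covariates and the seed. Its covariance is $I_p/(an+n+m)$. Given the labeled covariates and the seed, $\mu^*$ is Gaussian with covariance $\varsigma_n^2I_p$, where

$$\varsigma_n^2=(an+n)^{-1}-(an+n+m)^{-1}.$$

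Observing $S$ lowers its conditional entropy by at most $B$ bits. The Gaussian maximum entropy inequality gives $\mathbb E\operatorname{tr}\operatorname{Cov}(\mu^*\mid\mathcal H)\ge p\,\varsigma_n^2\,4^{-B/p}$.

The variables $(O,Y_1,\dots,Y_n)$ are conditionally independent of $\mu$ given $\mathcal H$. Also, $O$ is independent of $\mathcal H$, and $\mathbb E(\beta hh^\top\beta^\top)=\|h\|^2I_p/p$. So any estimator of $N_n$ available to the analyst has mean squared error at least $\|h\|^2D_a+o(1)$, where

$$D_a=\frac1{a+1+t}+\Big(\frac1{a+1}-\frac1{a+1+t}\Big)4^{-R}.$$

Apply this to $\hat N_n$ clipped to $[-M,M]$. Its error is at most $\min(|\hat N_n-N_n|,2M)+(|N_n|-M)_+$. Let $n\to\infty$ and then $M\to\infty$. Using (12) and (13), we obtain

$$\|h\|^2D_a\le\mathbb E(\mathcal E-\zeta)^2\le v-2\langle\varphi,\ell\rangle+2\sqrt{vt}\,\|g_1\|+\|\ell\|^2.$$

Let $\ell\to\varphi(Y)-\theta_*-f_1(U)$ in $L_2(P_*)$. Then $g_1\to0$ and $\|h\|^2\to b_1^2$. This gives $v\ge\operatorname{Var}_*\varphi(Y)-b_1^2+D_ab_1^2$. Letting $a\to0$ proves $v\ge V$.

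*Step 5: the case $t=\infty$.* Fix $t'<\infty$. We build a procedure that uses only $m'=\lfloor t'n\rfloor$ unlabeled records. Attach unobserved responses to those records, and let $\hat P_n$ be the empirical law of all $n+m'$ pairs.

The custodian draws $m$ covariates from $\hat P_n$ and applies the original encoder. The analyst draws $n$ independent uniform indices from $\{1,\dots,n+m'\}$ and renumbers their distinct values in order of first appearance. The new indices are at most $n$, so they refer to labeled pairs. The analyst applies the original estimator to those pairs. By exchangeability, given $\hat P_n$, this is exactly the original procedure under $\hat P_n$.

Suppose that $(P_n,\beta_n)$ is admissible. Then $(\hat P_n,\beta_n)$ satisfies Conditions 1 and 2 in probability. The two moment bounds follow from the Chebyshev and Markov inequalities, and

$$\mathbb E\|\operatorname{Cov}_{\hat P_n}X\|_F^2\le\|\operatorname{Cov}X\|_F^2+n^{-1}\mathbb E\|X-\mathbb EX\|^4=o(p^2).$$

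Condition 2 follows by coupling with a sample from $P_*$.

The variable $\sqrt n\{\theta(\hat P_n)-\theta(P_n)\}$ is centered, and its variance tends to $v'=\operatorname{Var}_*\varphi(Y)/(1+t')$. By Lemma 2 and Minkowski's inequality, the new procedure achieves $(\sqrt v+\sqrt{v'})^2$. By Steps 1–4, this number is at least the value of (5) at $t'$, and hence at least its value at $t=\infty$. Let $t'\to\infty$. ∎

***Proof of Corollary 1.*** We have $\operatorname{Var}Y=\mathbb E\varphi(Y)-(\mathbb EY-y_0)^2$. Along admissible sequences, $(\bar Y-y_0)^2$ estimates the last term with error $o_P(n^{-1/2})$. So the upper bound of Theorem 1 carries over. Every law used in its lower bound, including $\hat P_n$ formed from those laws, satisfies $\mathbb EY-y_0=O_P(n^{-1/2})$. The two targets then differ by $O_P(1/n)$, and the lower bound carries over too.

Here $\sigma_0^2=2\sigma^4+4\sigma^2b^2$ and $b_2^2=2b^4$, and all other $b_d$ vanish. It remains to maximize $k_2(\Pi)$. In terms of $x=c(q)$, the integrand is $(1-4^{-x})^2$. This function is first convex and then concave. Its concave envelope follows the tangent from the origin up to $x=c(q_*)$, and follows the function thereafter.

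Jensen's inequality gives the stated value of $k$ as an upper bound. In the first case, it is attained by mass $\rho/c(q_*)$ at $q_*$. In the second, it is attained by mass $t$ at $1-4^{-\rho/t}$. ∎

***Proof of Theorem 4.*** Only the lower bound needs proof. Write $X=\Sigma_n^{1/2}W$, with $W$ standard Gaussian, and let $\beta=O\beta^\circ$. For a unit vector $e$, put $w=\beta e$. Over the random signs, $w^\top\Sigma_nw$ has mean one and variance at most $2\|w\|_\infty^2\|\Sigma_n\|^2$. Hence $H=\beta^\top\Sigma_n\beta\to I_r$ in probability.

Repeat Steps 1–3 of the proof of Theorem 1 with this design and with the standard Gaussian index $U'=H^{-1/2}\beta^\top X$. The resulting laws belong to the restricted class in probability. It remains to establish Lemma 3 with $\mathcal K(g)=t\|g_1\|^2$. By the triangle inequality, it suffices to show that its left side vanishes for $g(u)=H_d(e^\top u)$, $d\ge2$.

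Let $\mathsf H_d$ be the symmetric Hermite tensor, so that $H_d(z^\top W)=\langle z^{\otimes d},\mathsf H_d(W)\rangle$ for unit $z$. Put

$$\mathsf M=n^{-1/2}\,\mathbb E\Big\{\sum_{i>n}\mathsf H_d(W_i)\ \Big|\ S'\Big\}.$$

Only $O(p^{d-1})$ entries have repeated indices, and each has a bounded second moment. Theorem 3(a) controls the others and gives $\mathbb E\|\mathsf M\|_F^2=o(p^d)$.

Let $w^{[d]}$ be $w^{\otimes d}$ with all entries having repeated indices set to zero. Since $H\to I_r$, $\|w\|_\infty\to0$ and $\|\Sigma_n\|\le C$, the variable $g(U')$ differs by $o(1)$ in $L_2$ from $\langle w^{[d]},(\Sigma_n^{1/2})^{\otimes d}\mathsf H_d(W)\rangle$. Averaging over $O$ gives

$$\mathbb E\big\langle w^{[d]},(\Sigma_n^{1/2})^{\otimes d}\mathsf M\big\rangle^2\le\binom pd^{-1}\|\Sigma_n\|^d\,\mathbb E\|\mathsf M\|_F^2\to0.\qquad∎$$

***Proof of Theorem 5.*** For centered $g\in L_2(\nu^r)$, now let $g_1=\sum_k\mathbb E(g\mid U_k)$. Let $f_1$ be this additive projection of $f-\theta_*$.

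For the lower bound, take $X\sim\nu^p$, and let $\beta$ select $r$ distinct coordinates uniformly at random. The function $g-g_1$ is an $L_2$ limit of finite sums of products, each involving at least two centered functions of distinct coordinates. Theorem 3(a) and the triangle inequality give the conclusion of Lemma 3 with $\mathcal K(g)=t\|g_1\|^2$.

Apply Steps 1–3 of the proof of Theorem 1 to this design, with $\ell=\varphi(Y)-\theta_*-(1-\kappa)f_1$. They give $v\ge\operatorname{Var}_*\varphi(Y)-(1-\kappa)\|f_1\|^2$. Step 5 extends the bound to $t=\infty$.

For the upper bound, choose bounded Lipschitz functions $\psi_1,\dots,\psi_r$ on $\mathbb R$. Transmit the unlabeled mean of the vector $(\psi_k(X_l))_{k\le r,\,l\le p}$, with noise of variance $\eta/n$ added to each entry. As in (7), the cost is $O_P(p)=o_P(B)$.

Adjusting the sample mean with $F(U)=\sum_k\psi_k(U_k)$ gives an asymptotically normal estimator with variance

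$$\operatorname{Var}_*\{\varphi(Y)-F(U)\}+t^{-1}\operatorname{Var}_*F(U)+r\eta.$$

Let $F\to(1-\kappa)f_1$ in $L_2$ and $\eta\to0$. The variance tends to the stated bound. ∎
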